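# Muted Modalities: What Does the Loser of Modality Competition Learn? (Provably)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modality competition is a standard explanation of why a jointly trained late-fusion network fails to beat its best uni-modal counterpart: one encoder wins, and the others are thought to learn nothing. We ask what a losing encoder actually contains. We work in the sparse coding model with which Huang et al. (2022) introduced the phenomenon, in a parameter range that includes theirs. Apart from exact ties, one modality wins all $K$ classes, and the data distribution determines which one. At equal signal strength, it is the modality with stronger off-target clutter. Every losing encoder nevertheless acquires every class feature, at a polynomially small scale. The test error of its own head falls from $1-o(1)$ to $o(1)$ at explicit widths of order $(\log K)^{q/2}$, where $q$ is the degree of the smoothed ReLU. Beyond that order of width, it is as accurate as a network trained on its modality alone. Rescaling each losing head by one number, computed from a single unlabeled example, then lowers the joint test error to at most the product of the uni-modal errors, up to a negligible term. These results correct the main theorem of Huang et al.

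## 1 Introduction

A late-fusion network trained on several modalities can be less accurate than a network trained on just one of them (Wang et al., 2020). Huang et al. (2022) proposed an influential explanation. In their account, the encoders race to learn the feature of each class, and the random initialization picks the winner. Once the winner fits the data, the gradient vanishes and the loser stays at its initial level. Many remedies accordingly modify training so that the loser gets a chance to learn.

However, an encoder can fail to affect the fused prediction for two reasons. Its output may be uninformative, or its output may be informative and very small. In the second case nothing needs to be retrained.

> **Fundamental Questions**
>
> *1. When joint training ends, what has the losing encoder learned?*
>
> *2. Can the lost accuracy be recovered without further training?*

The answer depends on a particular aspect of the model of Huang et al. Each input is a *sum* of a target feature and about $s$ off-target features, which we call clutter. A neuron initialized at scale $\sigma_0$ responds to the target feature at scale $\sigma_0$, but to the clutter at scale $\sigma_0\sqrt s$. We show that the clutter therefore governs the race.

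### 1.1 Our Contributions

We follow gradient descent from random initialization to zero training error, for any fixed number of modalities.

- **The winner is deterministic** (Theorem 5.2). Each modality has an explicit escape time, and the one with the smallest escape time wins every class. Stronger clutter *shortens* this time.
- **The losers learn every class** (Theorem 5.3). We compute the limiting test error of a losing head as a function of width. A sufficiently wide losing head matches uni-modal training.
- **One scalar per modality repairs the network** (Corollary 5.4). The rescaled network beats every uni-modal network by a polynomial factor.

> **Modality Muting**
>
> Joint training stops each losing neuron when its response to its class feature has become comparable to its response to clutter. This is too small to affect the fused output. It is large enough for polylogarithmically many neurons per class to identify the label.

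Section 2 reviews related work, and Sections 3 and 4 give the setting. Section 5 states the results and Section 6 outlines their proofs. Section 7 concludes, and the appendices contain the full proofs.

## 2 Related Work

**Imbalance in multi-modal applications.** Gradient blending (Wang et al., 2020), gradient modulation (Peng et al., 2022) and recent successors (Vo et al., 2026) intervene during training. Ma and Chen (2025) report that modalities also differ in the scale of their logits, and argue for balancing at the decision layer. Corollary 5.4 gives a setting in which a correction of scale provably suffices.

**Theory of multi-modal learning.** The closest work is Huang et al. (2022). We use their data model, their network and their way of evaluating an encoder, and we compare conclusions at the end of Section 5. Du et al. (2023) show, in an abstract model of feature acquisition, that joint training learns fewer features of each modality. Zhang et al. (2024) analyze deep linear networks. There the modality with the larger input-output correlation is learned first, even if it is less useful. To our knowledge, no earlier result gives an accuracy guarantee or a width threshold for a losing nonlinear encoder.

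**Feature learning by neural networks.** We borrow from Allen-Zhu and Li (2023) the scheme of combining an induction hypothesis with bounds on accumulated residuals. Their features occupy separate patches, so the clutter effect studied here does not arise in their model. Several ideas related to ours are known in other settings:

- Retraining the last layer can expose features that a network appears to ignore (Rosenfeld et al., 2022; Kirichenko et al., 2023).
- Weights can align with useful directions while they are still small (Atanasov et al., 2022; Frei et al., 2023).
- Deliberate smoothing speeds up escape from a flat saddle (Anandkumar et al., 2017; Damian et al., 2023). Here the data supply the smoothing.
- Large deviations of stretched-exponential sums come from one large term (Nagaev, 1969). This underlies our width threshold.

## 3 Notations

Asymptotics refer to $K\to\infty$, and logarithms are natural. The symbols $\widetilde O$ and $\widetilde\Omega$ hide polylogarithmic factors. We write $u\ll v$ if $u\le K^{-\delta}v$ for some fixed $\delta>0$. The abbreviation *w.h.p.* means with probability $1-K^{-\omega(1)}$. We put $x_+=\max\{x,0\}$, and $G$ denotes a standard Gaussian. The test error of a score function $F$ is
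$$\mathrm{err}(F)=\Pr_{(X,y)}\big(\exists j\ne y:\ F_y(X)\le F_j(X)\big).$$

## 4 Problem Setup

### 4.1 Data Distribution

Fix a number $R$ of modalities. For each $r\in[R]$, fix two finitely supported laws: a target value $Z_r\ge1$ and a clutter value $\zeta_r\in(0,1/3]$. Put $\nu_r^2=\mathbb E\zeta_r^2$.

The label $y$ is uniform on $[K]$. Given $y$, the modalities are independent, and
$$X^r=M^rz^r+\xi^r,\qquad \xi^r\sim\mathcal N(0,\sigma_g^2I_{d_r}).$$
The matrix $M^r$ has orthonormal columns $M^r_1,\dots,M^r_K$. The code $z^r$ is of one of two types, and its coordinates are independent given the type.

- **Sufficient**, with probability $1-\mu_r$. Here $z^r_y\sim Z_r$. Each other coordinate is a copy of $\zeta_r$ with probability $s/K$, and is zero otherwise.
- **Insufficient**, with probability $\mu_r$. Here $z^r_y=\gamma$. Each other coordinate equals $\rho$ with probability $s/K$, and is zero otherwise.

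For $R=2$ this is a subfamily of the distributions of Huang et al. We have set their optional spike noise to zero, taken finitely supported laws, and bounded the clutter by $1/3$ where they allow any constant below $1/2$.

### 4.2 Learner Network

Fix an integer $q\ge3$. The smoothed ReLU is defined by $\sigma(0)=0$ and $\sigma'(x)=\min\{1,(x_+/\beta)^{q-1}\}$. The head of modality $r$ and the fused network are
$$f^r_j(X)=\sum_{l=1}^m\sigma(\langle w_{j,l,r},X^r\rangle),\qquad f=\sum_{r=1}^R f^r .$$
The weights are initialized independently from $\mathcal N(0,\sigma_0^2I)$. We run $T$ steps of gradient descent, with step size $\eta$, on the average cross-entropy loss of $f$ over $n$ independent samples. The uni-modal network $f^{\mathrm{uni},r}$ is trained in the same way on modality $r$ alone.

**Assumption 4.1.** The parameters $s,\gamma,\sigma_0$ are fixed powers of $K$. With $\varepsilon:=\sigma_0\sqrt s$:

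1. $1\ll s\le K^{0.1}$, $\ \varepsilon\ll1/s$, and $K^{1/4}\ll\varepsilon^{2-q}\le K^{0.9}$. If $q=3$, the last bound is $K^{0.8}$ instead.
2. $1/s\ll\gamma\ll1$ and $\gamma^{1-q}\le K^{1/4}$.
3. $m,1/\beta,1/\rho\le\mathrm{polylog}(K)$, with $m\beta\to0$ and $\rho\to0$.
4. $K^6\le n\le\mathrm{poly}(K)$, $\ 1/\mathrm{poly}(K)\le\mu_r\le K/n$, $\ d_r\ge K^{10}$, and $\sigma_g^2d_r\le1$.
5. $\eta\le K^{-3}$ and $Kn\le\eta T\le\mathrm{poly}(K)$.

We make this assumption throughout. It can be met for every $q\ge3$. For $q=3$ and $q=4$, it admits the values $\sigma_0=K^{-1/2}$, $s=K^{0.1}$, $\gamma=K^{-0.05}$ used in the main text of Huang et al.

## 5 Main Results

All statements concern the networks after $T$ steps.

### 5.1 Uni-modal Network Results

The baseline agrees with the one stated by Huang et al. We obtain it from our own analysis.

**Theorem 5.1.** For every $r$, w.h.p. $f^{\mathrm{uni},r}$ has zero training error and $\mathrm{err}(f^{\mathrm{uni},r})=\mu_r\pm K^{-\omega(1)}$.

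### 5.2 Multi-modal Network with Joint Training

Define
$$g_r(x)=\mathbb E\big[Z_r(xZ_r+\nu_rG)_+^{q-1}\big],\qquad H_r(x)=\int_0^x\frac{du}{g_r(u)},\qquad \kappa_r=H_r(\infty),$$
where $G$ is independent of $Z_r$. The *escape time* $\kappa_r$ is finite because $q\ge3$. **We assume that the smallest escape time is attained by only one modality, and we number that modality 1.** For $r\ge2$, put
$$x_r=H_r^{-1}(\kappa_1)\in(0,\infty).$$

**Theorem 5.2 (The winner).** W.h.p. the following hold.

- The network $f$ has zero training error.
- For every class $j$, we have $\sum_l\langle w_{j,l,1},M_j^1\rangle=\Theta(\log K)$.
- For every $r\ge2$, every class $j$ and every $l$, we have $\langle w_{j,l,r},M^r_j\rangle=(x_r+o(1))\,\sigma_0\sqrt s$.
- Both $\mathrm{err}(f)$ and $\mathrm{err}(f^1)$ equal $\mu_1\pm K^{-\omega(1)}$.

**Discussion of $\kappa_r$.** A change of variables gives
$$\kappa_r=\nu_r^{2-q}\int_0^\infty\frac{dx}{\mathbb E[Z_r(xZ_r+G)_+^{q-1}]}.$$
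Among modalities with the same target law, the most cluttered one therefore wins. If each $Z_r$ is a constant, the winner maximizes $Z_r^2\nu_r^{q-2}$.

For example, take $q=4$, $(Z_1,\zeta_1)=(1,1/3)$, $(Z_2,\zeta_2)=(10,1/100)$ and $\mu_2=\mu_1/K$. Modality 2 has a stronger signal, weaker clutter and fewer insufficient inputs, and yet it loses every class.

To describe the losing heads, put
$$\psi_r(x)=\mathbb E(x+\nu_rG)_+^q,\qquad m_r^*(z)=\frac{2^{q/2}\nu_r^q}{\psi_r(x_rz)-\psi_r(0)}.$$

**Theorem 5.3 (The losers).** Let $r\ge2$, and suppose that $m/(\log K)^{q/2}\to\bar m\in[0,\infty]$.

- (a) If $\bar m=\infty$, then w.h.p. $\mathrm{err}(f^r)\le\mu_r+K^{-\omega(1)}$.
- (b) If $\bar m<\infty$ and $\Pr(m_r^*(Z_r)=\bar m)=0$, then $\mathrm{err}(f^r)\to\Pr\big(m^*_r(Z_r)>\bar m\big)$ in probability.

For constant $Z_r$, the limiting error thus jumps from one to zero at width $m_r^*(Z_r)(\log K)^{q/2}$. In the example above with $\bar m=\infty$, the error of the losing head is at most about $1/K$ times the error of the network that contains it.

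**Corollary 5.4 (Repair of Joint Training).** Suppose that $m/(\log K)^{q/2}\to\infty$. Draw one fresh unlabeled input $X'$, and set
$$\lambda_r=\frac{\max_jf^1_j(X')}{\max_jf^r_j(X')},\qquad F=\sum_{r=1}^R\lambda_rf^r .$$
With probability at least $1-\sum_r\mu_r-K^{-\omega(1)}$,
$$\mathrm{err}(F)\le\mu_1\mu_2\cdots\mu_R+K^{-\omega(1)}.$$

**Remark (comparison with Huang et al.).** Theorem 5.2 in the arXiv version of their paper asserts that each of the two heads has test error at least $1/K$ with probability at least $m^{-O(1)}$. It also asserts that the two probabilities sum to $1-o(1)$. This cannot hold as stated. For $\bar m=\infty$, our results show that w.h.p. both heads have error $O(K^{-5})$.

The discrepancy traces to their Induction Hypothesis A.4(i), which approximates $\langle w,X^r\rangle$ by $\langle w,M_j^r\rangle z^r_j$ up to $\widetilde o(\sigma_0)$. Already at initialization, the remainder has order $\sigma_0\sqrt s$. Their conclusion that unmodified joint training does not beat the best uni-modal network remains true in our setting.

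Their appendix also lists the condition $\gamma^{q-1}\le1/K$, which differs from their main-text value when $q=4$. This does not remove the conflict. We use lower bounds on $\gamma$ only to handle insufficient *training* samples (Claim A.8). If $n\mu_r\to0$ for all $r$, there are no such samples with probability $1-o(1)$. Our conclusions then hold with that probability for every $\gamma\ll1$.

## 6 Proof Outline

Measure time by $\tau=\eta t/K$, and put $B=\beta^{q-1}\varepsilon^{2-q}$.

**Phase 1: a race driven by clutter.** Consider a neuron whose correlation with its class feature is $\varepsilon x$. Across the samples of its class, its pre-activation is distributed approximately as $\varepsilon(xZ_r+\nu_rG)$. Hence $dx/d\tau\approx g_r(x)/B$. The initial value of $x$ is $\widetilde O(s^{-1/2})$ and $g_r(0)>0$, so the initial value has no effect at leading order. Modality 1 escapes at time $\kappa_1B$, when modality $r$ has reached $x_r$.

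**Phase 2: the losers freeze.** Moving a losing neuron by a further amount of order $\varepsilon$ requires an accumulated residual of about $B$. We show that the relevant residual is polynomially smaller. The main step compares the strongest and weakest classes, and shows that their logit scales obey the same differential equation up to a factor $O(m)$. The winner memorizes its few insufficient training samples through their clutter.

**Reading the losing head.** After normalization, $f^r_j$ is approximately an average of $m$ independent copies of $(x_rz^r_j+\nu_rG)_+^q$. The true class exceeds the baseline $\psi_r(0)$ by $\psi_r(x_rZ_r)-\psi_r(0)$. The best class absent from the input exceeds it by $\nu_r^q(2\log K)^{q/2}/m$, owing to a single extreme neuron. Equating the two gives the threshold.

## 7 Conclusions

In the sparse coding model, losing the competition makes an encoder's output small without making it uninformative. Width determines whether the fixed head can read the label from that output. When the encoder is wide enough, a rescaling recovers the benefit of all modalities.

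Our results are asymptotic in $K$, and we make no empirical claim about deep encoders. We have not treated exact ties between escape times, which include identically distributed modalities. There, lower-order terms may select different winners for different classes, and a separate scale for each class may be needed.

## References

- Z. Allen-Zhu and Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. ICLR, 2023.
- A. Anandkumar, Y. Deng, R. Ge and H. Mobahi. Homotopy analysis for tensor PCA. COLT, 2017.
- A. Atanasov, B. Bordelon and C. Pehlevan. Neural networks as kernel learners: the silent alignment effect. ICLR, 2022.
- A. Damian, E. Nichani, R. Ge and J. D. Lee. Smoothing the landscape boosts the signal for SGD. NeurIPS, 2023.
- C. Du et al. On uni-modal feature learning in supervised multi-modal learning. ICML, 2023.
- S. Frei, N. S. Chatterji and P. L. Bartlett. Random feature amplification: feature learning and generalization in neural networks. JMLR, 2023.
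- Y. Huang, J. Lin, C. Zhou, H. Yang and L. Huang. Modality competition: what makes joint training of multi-modal network fail in deep learning? (Provably). arXiv:2203.12221, 2022.
- P. Kirichenko, P. Izmailov and A. G. Wilson. Last layer re-training is sufficient for robustness to spurious correlations. ICLR, 2023.
- X. Ma and H. Chen. Revisit modality imbalance at the decision layer. arXiv:2510.14411, 2025.
- A. V. Nagaev. Integral limit theorems taking large deviations into account when Cramér's condition does not hold, I. Theory Probab. Appl., 1969.
- X. Peng, Y. Wei, A. Deng, D. Wang and D. Hu. Balanced multimodal learning via on-the-fly gradient modulation. CVPR, 2022.
- E. Rosenfeld, P. Ravikumar and A. Risteski. Domain-adjusted regression or: ERM may already learn features sufficient for out-of-distribution generalization. arXiv:2202.06856, 2022.
- V. Vo, H. M. Fayek and T. Nguyen. Probe-guided gradient balancing for multimodal learning. arXiv:2611.02651, 2026.
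- W. Wang, D. Tran and M. Feiszli. What makes training multi-modal classification networks hard? CVPR, 2020.
- Y. Zhang, P. E. Latham and A. Saxe. Understanding unimodal bias in multimodal deep linear networks. ICML, 2024.

## A Proofs for Multi-modal Joint Training

### A.1 Notations and Preliminaries

Let $(X_0,y_0)$ be an independent test sample. Sums over $i$ run over the training samples $1,\dots,n$, whereas the index $p$ ranges over $0,\dots,n$. A training sample is *hard* if $X_i^1$ is insufficient, and *regular* otherwise. Neurons with $r=1$ are *winning*, and the others are *losing*.

When a neuron $w=w_{j,l,r}$ is fixed, we omit the superscript $r$ and write
$$b=\langle w,M_j\rangle,\qquad u_p=\langle w,X_p-z_{pj}M_j\rangle .$$

We interpolate the iterates linearly in $\tau=\eta t/K$. The final time lies between $n$ and $\mathrm{poly}(K)$, and $K^{1/4}\ll B\le K^{0.9}$. Dots denote right derivatives in $\tau$. All estimates are uniform over neurons, samples and times.

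**Lemma A.1 (Good event).** W.h.p. the following hold for all modalities and neurons.

- (a) Each $z_p$ has $(1+o(1))s$ nonzero coordinates. If $z_p$ is sufficient, then $\|z_p\|^2=(1+o(1))s\nu_r^2$. The supports of two distinct samples share $\widetilde O(1)$ coordinates.
- (b) We have $\|\xi_p\|^2\le2$. The inner products of $\xi_p$ with each $M_k$ and with each other noise vector are $\widetilde O(K^{-5})$.
- (c) Each label has $\widetilde O(1)$ training samples with an insufficient modality. Each coordinate is nonzero in $\widetilde O(s)$ hard samples.
- (d) Fix a label and at most two conditions of the form $z^1_k=v$ or $z^r_k\neq0$. The number of regular samples with that label that meet the conditions is $1+o(1)$ times its expectation.
- (e) We have $|b(0)|=\widetilde O(\sigma_0)$ and $|u_p(0)|=\widetilde O(\varepsilon)$.
- (f) Uniformly in $x\ge-1$,
$$\frac Kn\sum_{i:\,y_i=j}z_{ij}\big(xz_{ij}+u_i(0)/\varepsilon\big)_+^{q-1}=(1+o(1))\,g_r(x).$$

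*Proof.* Parts (a)–(e) follow from Chernoff and Gaussian tail bounds, with a union bound over polynomially many events. We use $s^2\le K$ in (a), $\sigma_g\le K^{-5}$ in (b), and $n\mu_r\le K$ in (c). Every nonzero expectation in (d) is $\Omega(n/K^3)$.

For (f), put $a_k=\langle w(0),M_k\rangle/\sigma_0$. W.h.p.,
$$\max_k|a_k|\le\log K,\qquad \Big|\sum_{k\ne j}a_k\Big|\le\sqrt K\log K,\qquad\sum_{k\ne j}a_k^2=(1+o(1))K,$$
and $\|w(0)\|^2\le2\sigma_0^2d_r$. Condition on such a weight vector.

For a sufficient sample of class $j$, the variable $U=u_i(0)/\varepsilon$ is independent of $z_{ij}$. It equals $s^{-1/2}\sum_{k\ne j}a_kz_{ik}$ plus an independent Gaussian of variance $O(1/s)$. The summands are independent and of size $\widetilde O(s^{-1/2})$. Their sum has mean $o(1)$ and variance $\nu_r^2+o(1)$. By the Berry–Esseen and Bernstein inequalities, $U$ converges in law to $\nu_rG$ and has bounded moments of each fixed order.

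For each value $v$ of $Z_r$, there are $(1+o(1))\Pr(Z_r=v)\,n/K$ samples of class $j$ with $z_{ij}=v$. Consider the empirical law of $U$ over these samples. By the Dvoretzky–Kiefer–Wolfowitz inequality, it converges weakly to the law of $\nu_rG$. By Hoeffding's inequality, after truncation at the level in (e), its $2q$-th moment is bounded. It can therefore be coupled with $\nu_rG$ at $L^{q-1}$ distance $o(1)$.

The $L^{q-1}$ norm of $(xv+\nu_rG)_+$ is $\Theta(1+x_+)$ for $x\ge-1$. Minkowski's inequality thus gives (f) for the sum over sufficient samples, uniformly in $x$. The insufficient samples contribute a negligible amount, by (c) and (e). ∎

From now on we work on this event.

**Network gradient.** Let $\ell_{ij}$ be the softmax probability of class $j$ on $X_i$, and let $h_i=\langle w,X_i\rangle$. Both are evaluated at the most recent iterate. Put
$$e_{ij}=\frac Kn\big(\mathbb I\{y_i=j\}-\ell_{ij}\big).$$
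Then $\dot w=\sum_ie_{ij}\sigma'(h_i)X_i$ exactly. One step changes a pre-activation by $O(\eta s)$. Together with Lemma A.1(a,b), this gives
$$h_i=bz_{ij}+u_i+O(K^{-2}),\tag{1}$$
$$\dot b=\sum_ie_{ij}\sigma'(h_i)\big(z_{ij}+O(K^{-4})\big),\tag{2}$$
$$\dot u_p=\sum_ie_{ij}\sigma'(h_i)C_{ip},\qquad |C_{ip}|=O\big(\#\{k\ne j:z_{ik}z_{pk}\ne0\}+K^{-4}\big),\tag{3}$$
where $C_{ip}=\langle X_i,X_p-z_{pj}M_j\rangle$. For a winning neuron and a hard sample $i$ of its class, $C_{ii}=(1+o(1))\rho^2s$. Since $\varepsilon\ge K^{-0.8}$, the error in (1) is $O(\varepsilon/K)$.

**Gaussian facts.** We use the Gaussian concentration inequality: a 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

**Lemma A.2.** Fix $x\ge0$ and $\delta\in(0,1)$. Let $Y=\frac1m\sum_{l=1}^m(x+\nu_rG_l)_+^q$, where the $G_l$ are independent standard Gaussians. For all $t\ge0$,
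$$\Pr\big(Y<\psi_r(x)-\delta\big)\le e^{-\Omega(m)},$$
$$\Pr\Big(Y>\psi_r(x)+\delta+(1+\delta)\frac{\nu_r^qt^q}m\Big)\le e^{-\Omega(m)}+e^{-t^2/2}.$$

*Proof.* For the first bound, truncate the summands at a large constant and apply Hoeffding's inequality. For the second, if $L$ is a large constant, then
$$(x+\nu_rG_l)_+^q\le(x+\nu_rG_l)_+^q\,\mathbb I\{G_l\le L^2\}+(1+\delta/3)\,\nu_r^q(G_l-L)_+^q .$$
By Hoeffding's inequality, the first terms average to at most $\psi_r(x)+\delta/2$, except with probability $e^{-\Omega(m)}$.

The function $N=(\sum_l(G_l-L)_+^q)^{1/q}$ is 1-Lipschitz, and $(\mathbb EN)^q\le m\,\mathbb E(G-L)_+^q$. So, except with probability $e^{-t^2/2}$,
$$N^q\le(\mathbb EN+t)^q\le(1+\delta/3)t^q+C_\delta\, m\,\mathbb E(G-L)_+^q .$$
The constant $C_\delta$ does not depend on $L$. Taking $L$ large finishes the proof. ∎

### A.2 Modality Competition

Let $\Phi_j=\sum_lb_{j,l,1}$, and let $\tau_j$ be the first time at which $\Phi_j=2$. Fix a constant $\bar x>1$ larger than every $x_r$.

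**Lemma A.3 (Phase 1).** For each class $j$, we have $\tau_j=(\kappa_1+o(1))B$. On $[0,\tau_j]$, every neuron of class $j$ has increasing $b$ and satisfies
$$|u_p-u_p(0)|\le K^{-1/2}(b_++\varepsilon)\quad\text{for all }p.\tag{4}$$
Every losing neuron of class $j$ has $b(\tau_j)=(x_r+o(1))\varepsilon$.

*Proof.* Stop the dynamics at the first time when one of the following occurs in class $j$: $\Phi_j=2$; equality holds in (4); some $b$ equals $-\varepsilon$; or some losing $b$ equals $\bar x\varepsilon$.

Until then, $f_j(X_i)=O(1)$ for all $i$. All logits are nonnegative, so $\ell_{ij}=O(1/K)$ whatever the other classes do. By Lemma A.1(c,d), for $k\ne j$,
$$\sum_i|e_{ij}|=O(1),\qquad\sum_{i:\,y_i\ne j,\ z_{ij}\ne0}|e_{ij}|=O(s/K),\qquad\sum_{i:\,z_{ik}\ne0}|e_{ij}|=O(s/K).\tag{5}$$
Put $D=\max_i\sigma'(h_i)$, so that $D=\widetilde O((b_++\varepsilon)^{q-1})$. By (2) and (5),
$$\dot b=(1+o(1))\frac Kn\sum_{i:\,y_i=j}z_{ij}\sigma'(h_i)+O(sD/K).$$

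Let $C$ be twice the largest possible target value. Suppose first that $b\le\beta/C$, and put $x=b/\varepsilon$. Then every $h_i$ is below $\beta$, and
$$h_i/\varepsilon=xz_{ij}+u_i(0)/\varepsilon+O\big(K^{-1/2}(1+x_+)\big).$$
Since $g_r(x)=\Theta((1+x_+)^{q-1})$ for $x\ge-1$, Lemma A.1(e,f) gives $\dot x=(1+o(1))g_r(x)/B$. If instead $b\ge\beta/C$, then $\dot b=\Theta(1)$.

In both cases $\dot b>0$ and $D=\widetilde O(\dot b)$. By (3) and (5),
$$|\dot u_p|=O(s^2D/K)=\widetilde O(K^{-0.8})\,\dot b.$$
Integrating shows that (4) stays strict. Also, $b$ cannot reach $-\varepsilon$, because it increases from $b(0)=o(\varepsilon)$.

As long as $b\le\beta/C$, we have
$$H_r(b/\varepsilon)=(1+o(1))\,\tau/B+o(1).\tag{6}$$
Moreover, $H_1(\beta/(C\varepsilon))=\kappa_1-o(1)$. Unless we have already stopped, the winning neurons therefore reach $\beta/C$ at times $(\kappa_1+o(1))B$. Before the first of them does so, $\Phi_j\le m\beta<2$. After that, $\Phi_j$ reaches 2 within time $O(1)$.

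Throughout this period, (6) gives $H_r(b/\varepsilon)\le\kappa_1+o(1)<H_r(\bar x)$ for losing neurons. So the stopping time is $\tau_j$. Evaluating (6) at $\tau_j$ proves the last assertion. ∎

### A.3 Induction Hypothesis

Put $\theta=K^{\delta_0}/s$, where the constant $\delta_0>0$ is so small that
$$\theta\ll1,\qquad\theta\ll\gamma,\qquad (s^2B/K)\,\theta^{q-1}\ll\theta.\tag{7}$$
The last condition can be met because $s^2B\theta^{q-2}/K\le K^{2\delta_0-0.1}$, both for $q\ge4$ and for $q=3$. Note that $\varepsilon$, $1/s$ and $K^{-0.1}$ are all $\ll\theta$.

The part of $\Phi_j$ that is produced by the codes of regular samples is
$$\Psi_j(\tau)=\Phi_j(0)+\int_0^\tau\sum_l\sum_{i\text{ regular}}e_{ij}\,\sigma'(h_{i})\,z^1_{ij},$$
where $h_i$ refers to the neuron $w_{j,l,1}$.

Memorization is tracked separately. For a winning neuron of class $j$ and a hard training sample $i$ with $y_i=j$, put
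$$A_i=\int_0^\tau e_{ij}\sigma'(h_i)\ge0,\qquad v_i=C_{ii}A_i.$$
For every other sample, including the test sample, put $v_p=0$. Let $V_{pj}$ be the sum of $v_p$ over the winning neurons of class $j$.

**Induction Hypothesis A.4.** For all classes $j$ and all $p\in\{0,\dots,n\}$:

- (i) winning neurons satisfy $|u_p-v_p|\le\theta$;
- (ii) winning neurons satisfy $b\ge-3\theta/\rho$, and $|\Phi_j-\Psi_j|\le\theta$;
- (iii) losing neurons satisfy $|b|\le\bar x\varepsilon$ and $|u_p-u_p(0)|\le\varepsilon$.

Until Section A.5, we assume that the hypothesis holds on an interval $[0,\tau']$. All claims refer to that interval.

**Fact A.5 (Function approximation).** We have $\Psi_j\ge-o(1)$. Both $f_j(X_p)$ and $f_j^1(X_p)$ equal $\Psi_jz^1_{pj}+V_{pj}+o(1)$.

*Proof.* The first assertion follows from (ii). Winning pre-activations are at least $-O(\theta/\rho)$, and on that range $\sigma(h)=h+O(\beta+\theta/\rho)$. Sum over the $m$ neurons and use $m\beta\to0$. The losing heads contribute $\widetilde O(\varepsilon^q)$. ∎

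By (1), the same approximation holds for the logits at the most recent iterate. Define
$$P_j=\sum_{i\text{ regular},\ y_i=j}e_{ij},\qquad N_j=\sum_{i\text{ regular},\ y_i\ne j,\ z^1_{ij}\ne0}|e_{ij}|.$$

**Claim A.6 (Growth).** We always have $\dot\Psi_j\le O(m)P_j$. If $\Psi_j\ge1$ and $N_j\le\frac43P_j$, then $\dot\Psi_j\ge P_j/3$.

*Proof.* The upper bound follows from $\sigma'\le1$. For the lower bound, write $b_l=b_{j,l,1}$ and put
$$S=\sum_{l:\,b_l\ge6\theta}\sigma'(b_l-2\theta).$$
Some $b_l$ is at least $1/(2m)\ge2\beta$, so $S\ge1$. The samples of class $j$ contribute at least $SP_j$ to $\dot\Psi_j$.

Now consider a sample counted in $N_j$. A neuron with $b_l\ge6\theta$ has $h_i\le b_l/3+2\theta\le b_l-2\theta$. Any other neuron has $\sigma'(h_i)\le\sigma'(4\theta)=o(1/m)$. Therefore
$$\dot\Psi_j\ge SP_j-(S+o(1))N_j/3\ge P_j/3.\qquad∎$$

### A.4 Error Analysis

#### A.4.1 Error for Regular Data

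**Claim A.7.**

- (a) We have $\max_j\Psi_j=O(\log K)$, and $\Psi_j\ge1$ for $\tau\ge\tau_j$.
- (b) For $\tau\ge3\kappa_1B$, every regular sample has $1-\ell_{iy_i}=\widetilde O(1/\tau)$. Moreover, $\Psi_j=(1+o(1))\varphi$ for all $j$, where $\varphi=\varphi(\tau)=\Theta(\log K)$.
- (c) If $\tau'\ge\tau_j$, then every regular sample $i$ satisfies
$$\int_{\tau_j}^{\tau'}\big|\mathbb I\{y_i=j\}-\ell_{ij}\big|\,d\tau=\begin{cases}\widetilde O(K^{1/4}+BK^{-1/4})&\text{if }y_i=j,\\ \widetilde O(1+BK^{-0.36})&\text{if }y_i\ne j,\ z^1_{ij}\ne0,\\ \widetilde O(B/K)&\text{if }z^1_{ij}=0.\end{cases}$$

*Proof.* Let $a$ be the smallest value of $Z_1$ and $c$ the largest value of $\zeta_1$, so that $c\le a/3$. Put
$$Q(x)=(K+se^{cx})e^{-ax},\qquad\Psi^+=\max_j\Psi_j,\qquad\Psi^-=\min_j\Psi_j.$$
The derivative of $-\log Q$ lies in $[a-c,a]$. By Fact A.5, a regular sample of class $j$ satisfies
$$1-\ell_{ij}\le\sum_{k\ne j}e^{f_k(X_i)-f_j(X_i)}=O\big((K+se^{c\Psi^+})e^{-a\Psi_j}\big).\tag{8}$$

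*Step 1: the strongest class.* Claim A.6 and (8) give $\dot\Psi^+\le O(m)Q(\Psi^+)$. Hence
$$1/Q(\Psi^+)=O(m(1+\tau)).\tag{9}$$
In particular, $\Psi^+=O(\log K)$.

*Step 2: times up to $3\kappa_1B$.* By (9), either $e^{a\Psi^+}=\widetilde O(KB)$ or $e^{(a-c)\Psi^+}=\widetilde O(sB)$. Thus
$$e^{c\Psi^+}=\widetilde O\big((KB)^{1/3}+(sB)^{1/2}\big)\le K^{0.64}.$$
On regular samples it follows that $\sum_{k\ne y_i}e^{f_k(X_i)}=\Theta(K)$, and that $\ell_{ij}=O(K^{-0.36})$ for $j\ne y_i$. By Lemma A.1(d),
$$N_j=O(K^{-0.26}),\qquad P_j=\Theta\big(\min\{1,Ke^{-a\Psi_j}\}\big).$$

Whenever $\Psi_j\ge1$ and $Ke^{-a\Psi_j}\ge K^{-1/4}$, Claim A.6 therefore gives
$$\dot\Psi_j=\Omega\big(\min\{1,Ke^{-a\Psi_j}\}\big).$$
Since $\Psi_j(\tau_j)=2+o(1)$, the value $\Psi_j$ stays above 1 after $\tau_j$. Within a further time $O(K^{1/4})$, it enters the region $Ke^{-a\Psi_j}\le K^{-1/4}$. It cannot leave that region before time $3\kappa_1B$. Since $K^{1/4}\ll B$, all classes are in the region by time $2\kappa_1B$.

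*Step 3: the weakest class.* Put $\Xi=(K+se^{c\Psi^+})e^{-a\Psi^-}$. By Step 2, $\Xi=O(K^{-1/4})$ on $[2\kappa_1B,3\kappa_1B]$. Starting from time $2\kappa_1B$, and for as long as $\Xi\le K^{-1/5}$, (8) shows that regular samples satisfy
$$\ell_{ik}=(1+o(1))\exp\big(\Psi_kz^1_{ik}-\Psi_{y_i}z^1_{iy_i}\big)\qquad(k\ne y_i).$$

Let $j$ attain $\Psi^-$. Replacing every other $\Psi_k$ by $\Psi^-$ decreases the resulting expression for $P_j$ and increases the one for $N_j$. By Lemma A.1(d),
$$P_j\ge(1-o(1))\big(K+s\,\mathbb Ee^{\zeta_1\Psi^-}\big)\,\mathbb Ee^{-Z_1\Psi^-},$$
$$N_j\le(1+o(1))\,s\,\mathbb Ee^{\zeta_1\Psi^-}\,\mathbb Ee^{-Z_1\Psi^-}.$$
So Claim A.6 applies. The values $a$ and $c$ have fixed positive probabilities, and hence $\dot\Psi^-=\Omega(Q(\Psi^-))$. Integrating from $2\kappa_1B$ gives $1/Q(\Psi^-)=\Omega(\tau)$ for $\tau\ge3\kappa_1B$.

Combining this with (9), we obtain
$$e^{(a-c)(\Psi^+-\Psi^-)}\le Q(\Psi^-)/Q(\Psi^+)=O(m).$$
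Consequently,
$$\Xi\le e^{c(\Psi^+-\Psi^-)}Q(\Psi^-)=\widetilde O(1/\tau)\ll K^{-1/5}.$$
By continuity, the condition $\Xi\le K^{-1/5}$ never fails. This proves (a) and (b), with $\varphi=\Psi^-$.

For (c), integrate the bounds of Step 2 up to time $3\kappa_1B$, and the bound of (b) afterwards. In the third case, also use $\ell_{ij}=O(1/K)(1-\ell_{iy_i})$. This holds because $f_j(X_i)=o(1)$ and all logits are nonnegative. ∎

#### A.4.2 Error for Hard Data

**Claim A.8.** Let $i$ be a hard sample of class $j$. Then $A_i=\widetilde O(1/s)$ for each winning neuron of class $j$, and
$$\int_0^{\tau'}e_{ij}=\widetilde O(K^{1/4}/s),\qquad\int_0^{\tau'}|e_{ik}|\le K^{-3/4+o(1)}/s\quad(k\ne j).$$
At every time $\tau\ge n$, the sample is classified correctly.

*Proof.* Write $V=V_{ij}$, which is nondecreasing. By Fact A.5 and Claim A.7(a), we have $f_j(X_i)=V+o(1)$. All other logits are at most $O(\rho\log K)+o(1)=o(\log K)$. Hence
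$$\dot V\le mC_{ii}\,\frac Kn\,K^{1+o(1)}e^{-V}\le e^{-V}.$$
Thus $V\le\log(1+\tau)=O(\log K)$, which gives the bound on $A_i$.

After $\tau_j$, at each time some winning neuron of class $j$ has $b\ge1/(2m)$. By (7), this neuron has $h_i\ge\gamma/(3m)$, and so $\sigma'(h_i)\ge\gamma^{q-1}$. Therefore $\dot V\ge C_{ii}\gamma^{q-1}e_{ij}$, and
$$\int_{\tau_j}^{\tau'}e_{ij}=\widetilde O(\gamma^{1-q}/s)=\widetilde O(K^{1/4}/s).$$
The time before $\tau_j$ contributes only $O(KB/n)$. The bound for $k\ne j$ follows from $\ell_{ik}\le K^{-1+o(1)}(1-\ell_{ij})$.

Finally, suppose that $V(\tau)\le\log K$ at some time $\tau\ge n$. Then $1-\ell_{ij}\ge1/3$ throughout $[0,\tau]$. This gives $\int_0^\tau e_{ij}\ge K/3$, a contradiction. So $V(\tau)>\log K$, and class $j$ has the largest logit. ∎

#### A.4.3 Total Error

Fix a class $j$ with $\tau_j\le\tau'$. Define the *mass* of a set of training samples to be the sum of $\int_{\tau_j}^{\tau'}|e_{ij}|$ over that set. Put
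$$B_1=K^{1/4}+BK^{-1/4}.$$
Then $B_1\ll B$ and $B_1=O(K^{0.65})$.

**Claim A.9.** The following bounds hold for every $r$ and every $k\ne j$.

| Group | Samples | Total mass | Mass of those with $z^r_{ik}\ne0$ |
|---|---|---|---|
| I | regular with $z^1_{ij}\ne0$, or hard with $y_i\ne j$ | $\widetilde O(B_1)$ | $\widetilde O(sB_1/K)$ |
| II | regular with $z^1_{ij}=0$ | $\widetilde O(B)$ | $\widetilde O(sB/K)$ |
| III | hard with $y_i=j$ | $\widetilde O(K^{1/4}/s)$ | $\widetilde O(K^{1/4}/s)$ |

For Group II, and for the hard samples in Group I, the last column also holds with $k=j$.

*Proof.* By Lemma A.1(d), the three cases of Claim A.7(c) contain $O(n/K)$, $O(ns/K)$ and $O(n)$ samples respectively. Requiring $z^r_{ik}\ne0$ multiplies each of these bounds by $O(s/K)$. In the third case this is also true for $k=j$. Multiply the counts by $K/n$ and by the corresponding integrals, and use $s\le K^{0.1}$.

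For hard samples, use Claim A.8 and Lemma A.1(c). There are $\widetilde O(K)$ of them in total, $\widetilde O(s)$ with a given nonzero coordinate, and $\widetilde O(1)$ in class $j$. ∎

### A.5 Proof of Induction Hypothesis A.4

**Lemma A.10.** The hypothesis holds up to the final time. Moreover, for $\tau\ge\tau_j$, every losing neuron of class $j$ satisfies
$$b=(x_r+o(1))\varepsilon,\qquad u_p=u_p(0)+o(\varepsilon).\tag{10}$$

*Proof.* The quantities in the hypothesis are continuous in time, and its inequalities are strict at time zero. It suffices to show that if they hold on $[0,\tau']$, then they are strict at $\tau'$. Fix a class $j$.

Up to time $\tau_j$, Lemma A.3 gives (iii) strictly. For winning neurons it gives $|u_p|\ll\theta$ and $b>-\varepsilon$. In this period, the integrals of $|e_{ij}|$ over hard samples sum to $\widetilde O(K^2B/n)$, and the $O(K^{-4})$ terms in (2) integrate to $O(BK^{-4})$. Hence $v_p\ll\theta$ and $|\Phi_j-\Psi_j|\ll\theta$. It remains to bound the changes after $\tau_j$, for which we use Claim A.9.

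*Part (i).* Integrate (3), recalling that $z_p$ has $O(s)$ nonzero coordinates.

- Group I contributes $\widetilde O(s^2B_1/K)=\widetilde O(K^{-0.15})$.
- In Group II we have $\sigma'(h_i)\le\sigma'(2\theta)$. This group contributes $\widetilde O((s^2B/K)\theta^{q-1})$.
- In Group III, the term $i=p$, if present, is exactly the change in $v_p$. Each of the other $\widetilde O(1)$ terms has $A_i=\widetilde O(1/s)$ and $|C_{ip}|=\widetilde O(1)$. Together they contribute $\widetilde O(1/s)$.
- The $K^{-4}$ terms contribute $\widetilde O(BK^{-4})$.

By the choice of $\theta$, all four bounds are $\ll\theta$.

*Part (ii).* Only hard samples and the $K^{-4}$ terms change $\Phi_j-\Psi_j$. They contribute
$$\widetilde O\big(\gamma/s+sB_1/K+BK^{-4}\big)\ll\theta.$$
Next, suppose that a winning neuron has $b\le-2\theta/\rho$. Every sample with $y_i\ne j$ and $z_{ij}\ne0$ has $z_{ij}\ge\rho$, and hence $h_i\le0$. So in this region $b$ can decrease only through the $K^{-4}$ terms in (2). The total decrease is $\widetilde O(BK^{-4})$, and $b$ stays strictly above $-3\theta/\rho$.

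*Part (iii).* A losing neuron has $\sigma'(h_i)=\widetilde O(\varepsilon^{q-1})=\widetilde O(\varepsilon/B)$ on every sample. By (2) and (3),
$$|b(\tau')-b(\tau_j)|=\widetilde O(\varepsilon/B)\,\big(B_1+sB/K+BK^{-4}\big)\ll\varepsilon,$$
$$|u_p(\tau')-u_p(\tau_j)|=\widetilde O(\varepsilon/B)\,\big(s^2B/K+K^{1/4}+BK^{-4}\big)\ll\varepsilon.$$
Together with Lemma A.3, these bounds give (10) and the strict form of (iii). ∎

### A.6 Main Theorems for Multi-modal Networks

We use the following observation repeatedly. Suppose an event depending on the training set, the initialization and the test sample fails with probability $\pi=K^{-\omega(1)}$. By Markov's inequality, its conditional failure probability given the training set and initialization is at most $\sqrt\pi$, except with probability $\sqrt\pi$.

**Proof of Theorem 5.2.** The final time is at least $n$. Claims A.7(b) and A.8 give zero training error. Claim A.7(b), Hypothesis A.4(ii) and (10) give the statements about the weights.

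By Fact A.5, both $f_j(X_0)$ and $f^1_j(X_0)$ equal
$$\varphi\cdot\big(z^1_{0j}+o(1)\big).\tag{11}$$
Hence both networks are correct if $X_0^1$ is sufficient.

Suppose that $X^1_0$ is insufficient. Every winning $b$ is $O(\log K)$, so the logit of the true class is at most
$$m\,\sigma\big(O(\gamma\log K)+\theta\big)+\widetilde O(\varepsilon^q)\ll1.$$
Any class with $z^1_{0j}=\rho$ has logit at least $\sigma(\rho/(2m)-\theta)=\widetilde\Omega(1)$, and such a class exists by Lemma A.1(a).

On the good event, each of $f$ and $f^1$ therefore errs exactly when $X_0^1$ is insufficient. The observation above completes the proof. ∎

**Proof of Theorem 5.3.** Fix $r\ge2$ and put $\chi=m\varepsilon^q/(q\beta^{q-1})$. Define
$$G_{jl}=\frac{\langle w_{j,l,r}(0),\,X^r_0-z^r_{0j}M^r_j\rangle}{\sigma_0\,\|X^r_0-z^r_{0j}M^r_j\|},\qquad Y_j=\frac1m\sum_l\big(x_rz^r_{0j}+\nu_rG_{jl}\big)_+^q .$$
If a denominator vanishes, which happens only off the good event, use a fresh Gaussian instead. Given $(X_0,z_0,y_0)$, and without conditioning on the good event, the $G_{jl}$ are independent standard Gaussians.

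On the good event, the denominator is $(\nu_r+o(1))\varepsilon$ if $X_0^r$ is sufficient, and $o(\varepsilon)$ otherwise. All losing pre-activations are below $\beta$. So (10) and Minkowski's inequality give, uniformly in $j$,
$$\frac{f^r_j(X_0)}{\chi}=\begin{cases}(1+o(1))Y_j+o(1)&\text{if }X_0^r\text{ is sufficient},\\[2pt] o(1)\big(1+\frac1m\sum_l(G_{jl})_+^q\big)&\text{otherwise.}\end{cases}\tag{12}$$

*Part (a).* Choose $t$ with $t^2=\omega(\log K)$ and $t^q=o(m)$. Note that $m=\omega(\log K)$. By Lemma A.2 and (12), for each fixed $\delta>0$, w.h.p. all classes satisfy
$$\Big|f^r_j(X_0)/\chi-\mathbb I\{X_0^r\text{ is sufficient}\}\,\psi_r(x_rz^r_{0j})\Big|\le\delta.\tag{13}$$
The function $\psi_r$ is strictly increasing. Take $2\delta<\psi_r(x_r)-\psi_r(x_r/3)$. Then (13) implies that $f^r$ is correct whenever $X_0^r$ is sufficient.

*Part (b).* Condition on a sufficient test input that has target value $z$ and $(1+o(1))s$ nonzero coordinates. Put $\Delta=\psi_r(x_rz)-\psi_r(0)$. First let $\bar m>0$, and put $J=2^{q/2}\nu_r^q/\bar m$. All limits below are in probability.

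- *The true class.* By the law of large numbers, $Y_{y_0}\to\psi_r(0)+\Delta$.
- *Classes with $z^r_{0j}=0$.* Their maximum tends to $\psi_r(0)+J$. For the upper bound, use Lemma A.2 with $t^2=(2+\delta)\log K$, take a union bound, and let $\delta\to0$. For the lower bound, choose among these $(1-o(1))K$ classes the one with the largest $G_{j1}$. This value is $(1+o(1))\sqrt{2\log K}$, so it contributes $J+o(1)$. The other $m-1$ summands are independent of the choice and contribute $\psi_r(0)+o(1)$.
- *Clutter classes.* By convexity, $\psi_r(x_rz^r_{0j})\le\psi_r(0)+\Delta/3$. There are at most $2K^{0.1}$ such classes. Lemma A.2 with $t^2=\frac12\log K$ bounds their maximum by $\psi_r(0)+\Delta/3+J/8+o(1)$.

By (12), the prediction is correct with probability tending to one if $\Delta>J$. It is wrong with probability tending to one if $\Delta<J$. The latter condition is the same as $m_r^*(z)>\bar m$.

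If $\bar m=0$, then $Y_{y_0}$ has bounded mean, whereas
$$\max_{j\ne y_0}Y_j\ge\frac{\nu_r^q}{m}\Big(\max_{j\neq y_0}G_{j1}\Big)_+^q\to\infty.$$
So the prediction is wrong with probability tending to one.

For each of the finitely many values $z$, the test error given $z$ lies in $[0,1]$, and its expectation tends to 0 or to 1. It therefore converges in probability to the same limit. Averaging over $z$ and using $\mu_r\to0$ proves (b). ∎

**Proof of Corollary 5.4.** Except with probability $\sum_r\mu_r+K^{-\omega(1)}$, every modality of $X'$ is sufficient and $X'$ satisfies (11) and (13). In that case $\lambda_1=1$, and $\lambda_r\chi/\varphi$ lies between two positive constants for each $r\ge2$.

Now apply (11) and (13) to $X_0$. W.h.p., simultaneously for all such $\lambda_r$ and all $j$,
$$\frac{F_j(X_0)}{\varphi}=z^1_{0j}+\sum_{r\ge2}\frac{\lambda_r\chi}{\varphi}\,\mathbb I\{X_0^r\text{ is sufficient}\}\,\psi_r(x_rz^r_{0j})+O(\delta).$$
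Each sufficient modality favors $y_0$ over every other class by at least a positive constant. Each insufficient modality contributes $o(1)$ to the main terms. If $\delta$ is a small enough constant, $F$ is therefore correct whenever at least one modality is sufficient. All modalities are insufficient with probability $\prod_r\mu_r$, and the observation at the start of this section gives the result. ∎

## B Results for Uni-modal Networks

**Proof of Theorem 5.1.** The distribution of $(X^r,y)$ is the model of Section 4.1 with $R=1$, and $f^{\mathrm{uni},r}$ is the corresponding network. Appendix A allows $R=1$, in which case the statements about losing neurons are vacuous. The first and last assertions of Theorem 5.2 give the result. ∎
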